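# W-MAPPINGS WITHOUT A COMMON FIXED POINT: LEXICOGRAPHIC SELECTION AND THE EXACT NUMBER OF LIMITS IT REQUIRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study W-mappings generated by nonexpansive self-mappings of a bounded closed convex subset of a Hilbert space when the mappings have no common fixed point. If the weights tend to zero one after another, the iterated weak cluster points of the fixed points solve a lexicographic hierarchy of variational inequalities. If $m$ mappings are followed by a contraction, the $m$-fold limit exists in norm. We then show that on a set of dimension $d$, exactly $\min\{m,d\}$ nested limits of continuous functions of the data are needed to produce the lexicographic solution nearest to a given point. In particular, in dimension at least two, no single sequence depending continuously on the data solves all three-level problems. As applications, we identify the limit of a hybrid viscosity method with constant implicit and resolvent parameters when its common solution set is empty, and we treat projections and semialgebraic data.

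*Mathematics subject classification:* 47H09, 47H10, 47J25, 49J40, 26A21.

*Key words:* W-mapping, Hierarchical variational inequality, Viscosity method, Baire class.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is a nonempty **bounded** closed convex set of diameter $D$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and a contraction if it is $\kappa$-Lipschitz for some $\kappa<1$. We write $Fix(T)$ for its fixed point set and $P_K$ for the metric projection onto a closed convex set $K$.

Given nonexpansive mappings $T_1,T_2,\dots$ and weights $\lambda_1,\lambda_2,\dots\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.\tag{1.1}$$

In 2001, Shimoji and Takahashi [14] proved that if $\lambda_k\le\bar\lambda<1$ and the $T_k$ have a common fixed point, then $W=\lim_nW_n$ exists and $Fix(W)=\bigcap_kFix(T_k)$.

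In 2023, Yazdi and Hashemi Sababe [18] combined these W-mappings with an implicit step:

$$\begin{cases}y_n=GQ_{r_n}\big(t_nx_n+(1-t_n)y_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_ny_n.\end{cases}\tag{1.2}$$

Here $f$ is a contraction, and $Q_r$ is the resolvent of a monotone bifunction $\phi$ with equilibrium set $EP(\phi)$ [8]. The mapping $G=P_C(I-\nu A)P_C(I-\mu B)$ encodes a general system of variational inequalities [7]. They obtained strong convergence to a point of

$$\Gamma=Fix(G)\cap EP(\phi)\cap\bigcap_kFix(T_k).$$

Recently, Sulaver [15] weakened the conditions on the parameters. Both papers assume $\Gamma\ne\emptyset$. Under that assumption the limit depends neither on the order of the $T_k$ nor on the implicit weights $t_n$. On a bounded set, however, the fixed points of $W$ exist without it. What do they solve?

We show that the nesting in (1.1) and (1.2) encodes an order of priority. For a nonempty closed convex set $K\subset C$, let

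$$V(T,K)=\{x\in K:\ \langle x-Tx,z-x\rangle\ge0\ \text{ for all }z\in K\},$$

and define the *lexicographic solution sets*

$$S_0=C,\qquad S_k=V(T_k,S_{k-1}),\qquad S_\infty=\bigcap_kS_k.\tag{1.3}$$

These sets are always nonempty, and $S_1=Fix(T_1)$. If $T_1,\dots,T_k$ have a common fixed point, then $S_k$ is their common fixed point set. If $I-T_k$ is the gradient of a convex function, then $S_k$ is the set of its minimizers over $S_{k-1}$.

Hierarchies of this kind have been approached through weighted sums; see Attouch [2] and Cabot [6] for minimization. For two nonexpansive mappings and a contraction, Moudafi and Maingé [12] studied a double limit. Single sequences for such three-level problems were obtained by Xu [17], under a Hölder error bound, and by Iiduka [10], under a hypothesis on the iterates. It is natural to ask whether a better method could avoid these extra assumptions. In another direction, Baillon, Combettes and Cominetti [3] studied under-relaxed compositions without a common fixed point. There all the mappings receive equal priority.

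In this paper, we first prove that $Fix(W)$ approaches the sets (1.3) as $\lambda_2,\lambda_3,\dots$ tend to zero in this order. Next we determine how many nested limits any continuous method needs in order to find the point of $S_m$ nearest to a given anchor. The answer is $\min\{m,\dim C\}$. Thus W-mappings use the least possible number of limits when $m\le\dim C$. Moreover, if $\dim C\ge2$, no continuous single-sequence method solves the three-level problem without extra assumptions. Finally, we apply these results to (1.2), to projections and to semialgebraic mappings.

The idea of measuring a problem by the number of limits it requires is due to Hansen [9]. Neumann [13] classified the computational difficulty of finding a fixed point of a single nonexpansive mapping. We know of no earlier determination of the number of limits for (1.3).

## 2. Preliminaries

If $T$ is nonexpansive, then $M=I-T$ satisfies

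$$\langle Mx-My,x-y\rangle\ge\tfrac12\|Mx-My\|^2.\tag{2.1}$$

**Lemma 2.1.** *Let $T:C\to C$ be nonexpansive, $M=I-T$, and let $K\subset C$ be nonempty, closed and convex.*

(i) *$V(T,K)=Fix(P_KT)$ is nonempty, closed and convex. It is a single point if $T$ is a contraction.*

(ii) *A point $x\in K$ lies in $V(T,K)$ if and only if $\langle Mz,x-z\rangle\le0$ for all $z\in K$.*

(iii) *If $x,p\in V(T,K)$, then $Mx=Mp$ and $\langle Mp,x-p\rangle=0$.*

(iv) *If $K'$ is closed and convex and $V(T,K)\subset K'\subset K$, then $V(T,K')=V(T,K)$.*

*Proof.* Part (i) follows from the fixed point theorems of Browder and Banach, and (ii) is Minty's lemma; see [4]. For (iii), add the inequalities for $x$ and $p$ and use (2.1).

For (iv), clearly $V(T,K)\subset V(T,K')$. Let $p\in V(T,K)$ and $x\in V(T,K')$. By (iii) applied to $K'$, we have $\langle Mx,z-x\rangle=\langle Mp,z-p\rangle\ge0$ for all $z\in K$. □

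By (i) and weak compactness, all the sets in (1.3) are nonempty, closed and convex.

Suppose $\lambda_k\le\bar\lambda<1$ for all $k$. From (1.1),

$$\|U_{n',k}x-U_{n,k}x\|\le D\lambda_k\cdots\lambda_n\qquad(n'>n\ge k).\tag{2.2}$$

Hence the nonexpansive mappings $U_k=\lim_nU_{n,k}$ and $W=U_1$ exist, whether or not there is a common fixed point. The mappings $R_k=T_kU_{k+1}$ depend only on the weights $\lambda_{k+1},\lambda_{k+2},\dots$, and

$$R_k=T_k\big((1-\lambda_{k+1})I+\lambda_{k+1}R_{k+1}\big),\qquad Fix(W)=Fix(R_1)=V(R_1,C).\tag{2.3}$$

For sets $X(\lambda)\subset C$, we write $\operatorname{Ls}_{\lambda\to0}X(\lambda)$ for the set of weak limits of sequences $x_i\in X(\lambda^{(i)})$ with $\lambda^{(i)}\to0$.

**Lemma 2.2** ([16]). *Let $T:C\to C$ be nonexpansive and $f:C\to C$ a contraction. Suppose*

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{2.4}$$

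*Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to a fixed point of $T$.*

**Lemma 2.3** ([1]). *Let $a_n,\mu_n\ge0$ and $\gamma_n\in[0,1]$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\mu_n$, $\sum\gamma_n=\infty$ and $\sum\mu_n<\infty$. Then $a_n\to0$.*

**Definition 2.1.** A mapping from a metric space into $H$ is of *Baire class $0$* if it is continuous. It is of *Baire class $n+1$* if it is the pointwise norm limit of a sequence of mappings of class $n$.

Thus the mappings of class $n$ are the $n$-fold nested limits of continuous mappings.

In a metric space, $\Sigma^0_1$ denotes the open sets, $\Pi^0_n$ the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ the countable unions of $\Pi^0_n$ sets. A mapping is *$\Sigma^0_n$-measurable* if the preimages of open sets are in $\Sigma^0_n$.

**Lemma 2.4** ([11, §§22, 24]). *The following hold for separable metric spaces.*

(i) *A mapping into $\mathbb R^d$ is of Baire class $n$ if and only if it is $\Sigma^0_{n+1}$-measurable.*

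(ii) *Semicontinuous real functions are $\Sigma^0_2$-measurable. So is a mapping into a countable product whose coordinates are $\Sigma^0_2$-measurable.*

(iii) *If $F$ is $\Sigma^0_2$-measurable and $F'$ is $\Sigma^0_n$-measurable, then $F'\circ F$ is $\Sigma^0_{n+1}$-measurable.*

(iv) *For each $n\ge1$, the Cantor space $\Delta=\{0,1\}^{\mathbb N_0}$ contains a $\Pi^0_n$ set that is not $\Sigma^0_n$.*

## 3. Main Results

**Theorem 3.1.** *Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$.*

(i) *Let the weights range over $(0,\bar\lambda]$, where $\bar\lambda<1$. For every $k\ge1$,*

$$\emptyset\ne\operatorname*{Ls}_{\lambda_{k+1}\to0}\cdots\operatorname*{Ls}_{\lambda_3\to0}\ \operatorname*{Ls}_{\lambda_2\to0}Fix(W)\subset S_k.$$

(ii) *Let $f:C\to C$ be a contraction and $m\ge1$. The mapping $W_{m+1}$ generated by $T_1,\dots,T_m,f$ has a unique fixed point $x(\lambda)$, where $\lambda=(\lambda_2,\dots,\lambda_{m+1})\in(0,1)^m$. Moreover,*

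$$\lim_{\lambda_{m+1}\to0}\cdots\lim_{\lambda_3\to0}\ \lim_{\lambda_2\to0}x(\lambda)=q,\qquad\text{where }q=P_{S_m}f(q),\tag{3.1}$$

*and each limit exists in norm.*

Let $\mathcal N$ be the space of nonexpansive self-mappings of $C$ with the uniform metric. For $m\in\{1,2,\dots,\infty\}$, give $\mathcal N^m$ the product topology.

**Theorem 3.2.** *Let $d=\dim C\in\{1,2,\dots,\infty\}$, $m\in\{1,2,\dots,\infty\}$ and $u\in C$. The least Baire class of*

$$\Phi:\mathcal N^m\to H,\qquad\Phi(T_1,T_2,\dots)=P_{S_m}u,$$

*is $\min\{m,d\}$. If $m=d=\infty$, then $\Phi$ belongs to no finite Baire class.*

The proofs rest on four lemmas. The first is a Tikhonov-type selection principle. In contrast with the classical one, the perturbation acts inside the argument of $T$, and (2.1) is needed to control it.

**Lemma 3.1.** *Let $T,R\in\mathcal N$, let $K\subset C$ be nonempty, closed and convex, and put*

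$$K'=V(T,K),\qquad X(\lambda)=V\big(T((1-\lambda)I+\lambda R),K\big)\quad(0<\lambda<1).$$

*Then $\operatorname{Ls}_{\lambda\to0}X(\lambda)\subset V(R,K')$. If $R$ is a contraction, then $X(\lambda)$ is a single point, which converges in norm to the point of $V(R,K')$.*

*Proof.* Let $x\in X(\lambda)$, $w=Rx-x$, $y=x+\lambda w$ and $M=I-T$. Then $x-Ty=My-\lambda w$, so

$$\langle x-Ty,x-z\rangle=\langle My-\lambda w,x-z\rangle\le0\qquad(z\in K).\tag{3.2}$$

Since $M$ is monotone and $\|Ty-Tx\|\le\lambda D$, we get

$$\langle Mz,x-z\rangle\le\langle x-Tx,x-z\rangle\le\lambda D^2\qquad(z\in K).\tag{3.3}$$

Now let $p\in K'$ and $g=My-Mp$. We have $\langle Mp,x-p\rangle\ge0$. Together with (3.2) and (2.1), this gives

$$\begin{aligned}\lambda\langle w,x-p\rangle&\ge\langle g,x-p\rangle=\langle g,y-p\rangle-\lambda\langle g,w\rangle\\&\ge\tfrac12\|g\|^2-\lambda D\|g\|\ge-\tfrac12\lambda^2D^2.\end{aligned}$$

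Since $I-R$ is monotone, it follows that

$$\langle p-Rp,x-p\rangle\le\langle x-Rx,x-p\rangle\le\tfrac12\lambda D^2\qquad(p\in K').\tag{3.4}$$

Let $\bar x\in\operatorname{Ls}_{\lambda\to0}X(\lambda)$. By (3.3) and Lemma 2.1(ii), $\bar x\in K'$. By (3.4) and the same lemma, $\bar x\in V(R,K')$.

If $R$ is a $\kappa$-contraction, then $T((1-\lambda)I+\lambda R)$ is a contraction. Hence $X(\lambda)=\{x_\lambda\}$, $V(R,K')=\{p\}$, and $x_\lambda\rightharpoonup p$. By (3.4),

$$(1-\kappa)\|x_\lambda-p\|^2\le\tfrac12\lambda D^2-\langle p-Rp,x_\lambda-p\rangle\to0.\qquad\square$$

The next lemma uses the standard coding of Borel sets by an iterated jump.

**Lemma 3.2.** *There is an upper semicontinuous function $\theta:[0,1]\to[0,1]$ such that, for every $n\ge1$, the iterate $\theta^n$ is not of Baire class $n-1$.*

*Proof.* Fix a bijection $\pi:\mathbb N_0^2\to\mathbb N_0$. Define $J:\Delta\to\Delta$ by

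$$(J\eta)_k=1\iff\eta_{\pi(k,i)}=0\ \text{ for all }i.$$

The mapping $\gamma(\eta)=\sum_k2\eta_k3^{-k-1}$ is a homeomorphism of $\Delta$ onto the Cantor set, and $\gamma(\eta)>\frac12$ exactly when $\eta_0=1$. Put $\theta(\gamma(\eta))=\gamma(J\eta)$, and put $\theta=0$ off the Cantor set. Then $\theta$ is a uniformly convergent sum of positive multiples of indicators of closed sets, so it is upper semicontinuous. Also $\theta^n\circ\gamma=\gamma\circ J^n$.

We claim that for any $\Pi^0_n$ sets $B_0,B_1,\dots\subset\Delta$ there is a continuous $\varphi:\Delta\to\Delta$ with

$$(J^n\varphi(\eta))_k=1_{B_k}(\eta)\qquad\text{for all }k,\eta.$$

Here $\Pi^0_0$ means clopen. For $n=0$, take $\varphi=(1_{B_k})_k$. For $n\ge1$, write $\Delta\setminus B_k=\bigcup_iB'_{\pi(k,i)}$ with $B'_j\in\Pi^0_{n-1}$. The mapping $\varphi$ given by induction for the sets $B'_j$ then works, by the definition of $J$.

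Choose $B_0\in\Pi^0_n\setminus\Sigma^0_n$ and $B_k=\emptyset$ for $k\ge1$. Then $B_0=\{\eta:\theta^n(\gamma(\varphi(\eta)))>\frac12\}$. By Lemma 2.4(i), $\theta^n$ is not of class $n-1$. □

We now make each level of a smooth convex hierarchy apply $\theta$ once.

**Lemma 3.3.** *Let $n\ge1$ and $E=[0,2]^n$. There are nonnegative convex functions $g_1,\dots,g_n\in C^\infty(\mathbb R^n)$ with the following properties. The function $g_1$ depends smoothly on a parameter $\xi\in[0,1]$, and the others do not depend on $\xi$.*

(i) *$0\preceq\nabla^2g_j\preceq I$, and $I-\nabla g_j$ maps $E$ into itself.*

(ii) *Minimizing $g_1,\dots,g_n$ successively over $E$ yields the segment*

$$\{(\theta(\xi),\dots,\theta^{n-1}(\xi),y):\ 0\le y\le\theta^n(\xi)\}.\tag{3.5}$$

*Proof.* We first choose smooth functions $\theta_i:\mathbb R\to[0,1]$, each constant outside a compact set, with $\inf_i\theta_i=\theta$ on $[0,1]$. Consider each rational $c\in[0,1]$, each open rational interval $O$ with $\theta\le c$ on $O\cap[0,1]$, and each compact rational subinterval $O'\subset O$. Take $1-(1-c)\chi$, where $\chi:\mathbb R\to[0,1]$ is smooth, supported in $O$ and equal to $1$ on $O'$. By upper semicontinuity, these countably many functions have the required infimum.

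Let $\psi$ be smooth and zero on $(-\infty,0]$, with $\psi''>0$ on $(0,1)$ and $\psi''=0$ elsewhere. Put $h_i(s,y)=\psi(y-\theta_i(s))$. All derivatives of $h_i$ of positive order are bounded, and

$$\nabla^2h_i=\psi''\,w_iw_i^{\top}-\psi'\theta_i''\,e_1e_1^{\top},\qquad w_i=(-\theta_i',1)^\top.$$

Hence, if the numbers $\varepsilon_i>0$ decrease fast enough, $h=\sum_i\varepsilon_ih_i$ is smooth and satisfies

$$\|\nabla h\|\le\tfrac12,\qquad\|\nabla^2h\|\le\tfrac12,\qquad\nabla^2h+\tfrac12e_1e_1^{\top}\succeq0.\tag{3.6}$$

Since $\theta_i\ge0$, we have $\partial_yh(s,0)=0$, so $0\le\partial_yh(s,y)\le y/2$ for $y\ge0$. Moreover, $h\ge0$, and for $s\in[0,1]$,

$$h(s,y)=0\iff y\le\theta(s).\tag{3.7}$$

Define

$$g_1(x)=h(\xi,x_1),\qquad g_j(x)=\tfrac14(x_{j-1}-1)^2+h(x_{j-1},x_j)\quad(2\le j\le n).$$

The Hessian bounds in (i) follow from (3.6). Let $x\in E$. The mapping $I-\nabla g_j$ replaces $x_j$ by $x_j-\partial_yh\in[0,x_j]$. For $j\ge2$, it also replaces $x_{j-1}$ by $\frac12(x_{j-1}+1)-\partial_sh\in[0,2]$. The other coordinates are unchanged. This proves (i).

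Put $a_j=\theta^j(\xi)\in[0,1]$. We show that the $j$th set of minimizers is

$$E_j=\{x\in E:\ x_i=a_i\ (i<j),\ x_j\le a_j\}.$$

For $j=1$, this is (3.7). For $j\ge2$, on $E_{j-1}$ we have $g_j\ge\frac14(1-a_{j-1})^2$. Equality holds exactly when $x_{j-1}=a_{j-1}$ and $h(a_{j-1},x_j)=0$, that is, exactly on $E_j$. This proves (ii). □

The last lemma shows that, however many levels there are, an additional limit is needed only when a dimension is lost.

**Lemma 3.4.** *If $C\subset\mathbb R^d$ and $u\in C$, then $(T_1,T_2,\dots)\mapsto P_{S_\infty}u$ is $\Sigma^0_{d+1}$-measurable on $\mathcal N^\infty$.*

*Proof.* Let $\mathcal K$ be the compact space of nonempty closed convex subsets of $C$, with the Hausdorff metric. Identify an affine subspace $L$ with the pair $(\Pi_L,P_L0)$, where $\Pi_L$ is the orthogonal projection onto its direction space.

Let $\Omega_\ell$ be the space of all $\omega=(L,K,T_1,T_2,\dots)$ with $\dim L=\ell$, $K\in\mathcal K$, $T_j\in\mathcal N$ and $L\cap K\ne\emptyset$. For such $\omega$, start (1.3) from $S_0=L\cap K$ and put $q(\omega)=P_{S_\infty}u$. We prove by induction that $q$ is $\Sigma^0_{\ell+1}$-measurable on $\Omega_\ell$. The lemma is the case $L=\mathbb R^d$, $K=C$.

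For $\ell=0$, $q(\omega)$ is the point $L$, so $q$ is continuous. Let $\ell\ge1$. For $0\le j\le\infty$, put

$$F_j(\omega)=\{x\in L\cap K:\ \Pi_L(x-T_ix)=0\text{ for all integers }1\le i\le j\},$$

and $Z_j=\{\omega:F_j(\omega)\ne\emptyset\}$. Each $F_j$ has a closed graph and $C$ is compact. Hence $Z_j$ is closed, $Z_0=\Omega_\ell$, and $Z_\infty=\bigcap_{j<\infty}Z_j$.

On $Z_j$ we have $S_j=F_j$. Indeed, suppose $S_{j-1}=F_{j-1}\subset L$. Then every point of $F_j$ lies in $S_j$, and Lemma 2.1(iii) gives the reverse inclusion. The case $j=\infty$ follows by intersection.

For each $z$, the function $\omega\mapsto\operatorname{dist}(z,F_j(\omega))$ is lower semicontinuous on $Z_j$. The distances to a countable dense subset of $C$ embed $\mathcal K$ homeomorphically into $\mathbb R^{\mathbb N}$. By Lemma 2.4(ii), $F_j:Z_j\to\mathcal K$ is therefore $\Sigma^0_2$-measurable. In particular, $q=P_{F_\infty}u$ is $\Sigma^0_2$-measurable on $Z_\infty$.

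Now let $\omega\in Z_j\setminus Z_{j+1}$. By Lemma 2.1(iii), the vector

$$v=\Pi_L(x-T_{j+1}x),\qquad x\in S_{j+1}=V(T_{j+1},F_j),$$

does not depend on $x$. It is nonzero because $F_{j+1}=\emptyset$. Put

$$c=\min_{z\in F_j}\langle v,z\rangle,\qquad L'=\{z\in L:\langle v,z\rangle=c\}.$$

Then $\dim L'=\ell-1$ and $S_{j+1}\subset L'\cap F_j\subset F_j$. Lemma 2.1(iv) gives $V(T_{j+1},L'\cap F_j)=S_{j+1}$. Hence

$$q(\omega)=q(\omega'),\qquad\omega'=(L',F_j,T_{j+1},T_{j+2},\dots)\in\Omega_{\ell-1}.$$

The mapping $(K,T)\mapsto V(T,K)$ has a closed graph, and $I-T$ is constant on $V(T,K)$. By compactness, this constant depends continuously on $(K,T)$. So $v$, $c$ and $L'$ depend continuously on $(L,F_j,T_{j+1})$. It follows that $\omega\mapsto\omega'$ is $\Sigma^0_2$-measurable. By induction and Lemma 2.4(iii), $q$ is $\Sigma^0_{\ell+1}$-measurable on $Z_j\setminus Z_{j+1}$.

The sets $Z_\infty$ and $Z_j\setminus Z_{j+1}$ form a countable partition of $\Omega_\ell$ into $\Sigma^0_2$ sets. Since $\ell+1\ge2$, $q$ is $\Sigma^0_{\ell+1}$-measurable on $\Omega_\ell$. □

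**Proof of Theorem 3.1**

Put $X_k=V(R_k,S_{k-1})$. By (2.3), $X_1=Fix(W)$. Lemma 3.1 with $T=T_k$, $R=R_{k+1}$ and $K=S_{k-1}$ gives

$$\operatorname*{Ls}_{\lambda_{k+1}\to0}X_k\subset X_{k+1}\subset S_k.$$

Induction proves the inclusion in (i). Weak compactness shows that each iterated upper limit is nonempty.

For (ii), put $R_{m+1}=f$ and define $R_m,\dots,R_1$ by the recursion in (2.3). These mappings are contractions, and $Fix(W_{m+1})=Fix(R_1)$. Each $X_k$ is now a single point, with $X_1=\{x(\lambda)\}$ and $X_{m+1}=\{q\}$. By Lemma 3.1, the point of $X_k$ converges in norm to that of $X_{k+1}$ as $\lambda_{k+1}\to0$. □

**Proof of Theorem 3.2**

**Step 1.** *If $m<\infty$, then $\Phi$ is of class $m$.* Take $f\equiv u$ in Theorem 3.1(ii). For fixed $\lambda$, the mapping $R_1$ has contraction constant at most $1-\lambda_2\cdots\lambda_{m+1}$. Also $\|R_1-R_1'\|_\infty\le\sum_j\|T_j-T_j'\|_\infty$ for two sets of data. Hence $x(\lambda)$ is continuous on $\mathcal N^m$, and (3.1) expresses $\Phi$ as an $m$-fold limit.

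**Step 2.** *If $d<\infty$, then $\Phi$ is of class $d$.* Identify the affine hull of $C$ with $\mathbb R^d$. If $m<\infty$, put $T_j=I$ for $j>m$. Then apply Lemmas 3.4 and 2.4(i).

**Step 3.** *If $n$ is an integer with $1\le n\le\min\{m,d\}$, then $\Phi$ is not of class $n-1$.* The set $C$ contains an $n$-dimensional cube. After a similarity, we may assume that it is $E=[0,2]^n$. After a reflection, we may also assume that the $n$th coordinate of $u$ is at least $1$.

With $g_j$ from Lemma 3.3, let

$$T_j=(I-\nabla g_j)P_E\quad(j\le n),\qquad T_j=I\quad(j>n).$$

These mappings are nonexpansive and depend continuously on $\xi$. We have $Fix(T_1)\subset E$, and $I-T_j=\nabla g_j$ on $E$ for $j\le n$. Thus $S_m$ is the segment (3.5), and

$$\Phi(T_1,T_2,\dots)=(\theta(\xi),\theta^2(\xi),\dots,\theta^n(\xi)).$$

If $\Phi$ were of class $n-1$, then so would be $\theta^n$. This contradicts Lemma 3.2. □

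**Corollary 3.1.** *Let $\dim C\ge2$ and $u\in C$. There is no sequence of continuous mappings $x_n:\mathcal N^2\to H$ with $x_n(T_1,T_2)\to P_{S_2}u$ for all $T_1,T_2$. For $C=[0,2]^2$ and $u=(1,1)$, every such sequence fails for some pair $T_j=I-\nabla g_j$ with $g_j$ convex and $C^\infty$.*

**Remark 3.1.** The corollary applies to the points $x(\lambda)$ along any prescribed sequence of weights. It also applies to every iteration formed by finitely many compositions and convex combinations per step, with coefficients that are prescribed or continuous in the data. Methods that branch on exact equality tests are not covered. The $d$-fold limit in Step 2 is an existence statement, and we do not claim that W-mappings realize it when $m>d$.

## 4. Applications

We return to (1.2), with the following standard assumptions on its blocks.

- The bifunction $\phi:C\times C\to\mathbb R$ vanishes on the diagonal and is monotone. It is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.
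- The mappings $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, with $0<\nu<2\alpha$ and $0<\mu<2\beta$.

Then $G$ and $Q_r$ are averaged self-mappings of $C$, and $Fix(Q_r)=EP(\phi)$. Consequently, $Fix(GQ_r)=Fix(G)\cap EP(\phi)$ whenever this intersection is nonempty [4, 8].

**Theorem 4.1.** *In (1.2), let $r_n=r>0$, $t_n=t\in(0,1]$ and $\lambda_k\in(0,\bar\lambda]$ with $\bar\lambda<1$, and assume (2.4). The set $\Gamma$ may be empty. Then $\{x_n\}$ and $\{y_n\}$ converge strongly. The limit $y^*$ of $\{y_n\}$ is a fixed point of the W-mapping generated by*

$$GQ_r,\ T_1,\ T_2,\ \dots\qquad\text{with weights}\qquad\bar\lambda,\ t\lambda_1,\ \lambda_2,\ \dots$$

*Consequently, if $S'_0=Fix(GQ_r)$ and $S'_k=V(T_k,S'_{k-1})$, then for every $k\ge1$,*

$$\operatorname*{Ls}_{\lambda_{k+1}\to0}\cdots\operatorname*{Ls}_{\lambda_2\to0}\ \operatorname*{Ls}_{t\to0}\{y^*\}\subset S'_k.$$

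*Proof.* By Banach's theorem, the equation $y=GQ_r(tx+(1-t)y)$ has a unique solution $y=Yx$. The estimate

$$\|Yx-Yx'\|\le t\|x-x'\|+(1-t)\|Yx-Yx'\|$$

shows that $Y$ is nonexpansive. By Lemma 2.2, the sequence $\tilde x_{n+1}=\alpha_nf(\tilde x_n)+(1-\alpha_n)WY\tilde x_n$ converges strongly to some $x^*=WYx^*$. If $\kappa$ is the contraction constant of $f$, then (2.2) gives

$$\|x_{n+1}-\tilde x_{n+1}\|\le(1-(1-\kappa)\alpha_n)\|x_n-\tilde x_n\|+D\bar\lambda^n.$$

By Lemma 2.3, $x_n\to x^*$, and hence $y_n\to y^*=Yx^*$.

Substitute $x^*=Wy^*=(1-\lambda_1)y^*+\lambda_1R_1y^*$ into the implicit equation. This yields

$$y^*=GQ_r\big((1-t\lambda_1)y^*+t\lambda_1R_1y^*\big).$$

By (2.3), this is the fixed point equation of the stated W-mapping. Now apply Theorem 3.1(i). □

The implicit weight $t$ is thus one more weight of the W-mapping. It sets the priority of the block $GQ_r$ over all the $T_k$.

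For projections, the nested form saves one limit, and no method saves more.

**Theorem 4.2.** *Let $2\le m<\infty$ and $T_k=P_{C_k}$, where $C_1,\dots,C_m\subset C$ are nonempty, closed and convex.*

(i) *$S_k$ is the set of points of $S_{k-1}$ nearest to $C_k$. The point $x(\lambda)$ does not depend on $\lambda_2$, so only $m-1$ limits are needed in (3.1).*

(ii) *If $C$ is a ball in $\mathbb R^m$ with centre $u$, then $(C_1,\dots,C_m)\mapsto P_{S_m}u$ is not of Baire class $m-2$ for the Hausdorff metric.*

*Proof.* The first assertion of (i) holds because $I-P_{C_k}=\nabla\frac12\operatorname{dist}(\cdot,C_k)^2$. For the second, the equation $x=P_{C_1}(x+\lambda_2(R_2x-x))$ is equivalent to $x\in V(R_2,C_1)$.

For (ii), apply Lemma 3.3 with $n=m-1$. Choose $\delta>0$ so small that each function $\rho=\delta g_j$ satisfies $\|\nabla\rho\|^2\le\frac12$ and $\rho\le1/(2\delta)$ on $E$, for every $\xi$. For $x\in E$, put

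$$N_x=\Big(\nabla\rho(x),\sqrt{1-\|\nabla\rho(x)\|^2}\Big),\qquad p_x=(x,0)-\rho(x)N_x.$$

Let $C_1=E\times\{0\}$, and let $C_{j+1}$ be the convex hull of $\{p_x:x\in E\}$. For $x,y\in E$,

$$\langle p_y-p_x,N_x\rangle=\tfrac12\rho(y)\|N_x-N_y\|^2-\big[\rho(y)-\rho(x)-\langle\nabla\rho(x),y-x\rangle\big].$$

The function $\rho$ is convex on $\mathbb R^n$ with a $\delta$-Lipschitz gradient. Hence the bracket is at least $\frac1{2\delta}\|\nabla\rho(x)-\nabla\rho(y)\|^2$ [4, Theorem 18.15]. Also $\|N_x-N_y\|^2\le2\|\nabla\rho(x)-\nabla\rho(y)\|^2$. Therefore $\langle p_y-p_x,N_x\rangle\le0$, so $p_x=P_{C_{j+1}}(x,0)$ and

$$\operatorname{dist}((x,0),C_{j+1})=\delta g_j(x).$$

The sets $C_j$ are compact, uniformly bounded and continuous in $\xi$. After a similarity, we may assume that $C$ contains them all and that $u=(1,\dots,1,0)$. By Lemma 3.3(ii),

$$P_{S_m}u=(\theta(\xi),\dots,\theta^{m-1}(\xi),0),$$

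and Lemma 3.2 finishes the proof. □

The obstruction in Theorem 3.2 occurs for $C^\infty$ data. It disappears for semialgebraic data.

**Theorem 4.3.** *Let $C\subset\mathbb R^d$, $T_1,\dots,T_m$ and the contraction $f$ be semialgebraic. Let $\lambda(n)\in(0,1)^m$ tend to zero, with*

$$\lambda_k(n)/\lambda_{k+1}(n)^N\to0\qquad\text{for all }N\ge1,\ 2\le k\le m.$$

*Then $x(\lambda(n))\to q$. In particular, the choice $\lambda_k(n)=\exp(-(\log n)^{m+2-k})$, $n\ge2$, works for all such data.*

*Proof.* Fix $\varepsilon>0$. By the Tarski–Seidenberg theorem [5], membership in

$$\Lambda=\{\lambda:\|x(\lambda)-q\|<\varepsilon\}$$

is determined by the signs of finitely many nonzero polynomials. In each polynomial, select the monomial with the least exponent of $\lambda_2$, among those the one with the least exponent of $\lambda_3$, and so on. Let $\sigma$ be the list of signs of the selected coefficients.

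Call a property *eventual* if it holds for all small $\lambda_{m+1}$, then for all $\lambda_m$ small enough in terms of $\lambda_{m+1}$, and so on down to $\lambda_2$. Finitely many eventual properties hold simultaneously at some point. Having the sign list $\sigma$ is eventual, and so is membership in $\Lambda$, by (3.1). Hence every $\lambda\in(0,1)^m$ with sign list $\sigma$ lies in $\Lambda$.

Along $\lambda(n)$, the quotient of any other monomial by the selected one is, for large $n$, at most $\lambda_{m+1}$ or at most $\lambda_k\lambda_{k+1}^{-N}$ for some $k$ and $N$. These quotients tend to zero. So $\lambda(n)$ has sign list $\sigma$ for large $n$, and hence lies in $\Lambda$. □

## 5. Numerical Test

Both examples below are solved exactly. The first shows that the order of the limits in (3.1) matters even for semialgebraic data, and that equal weights can select a wrong point.

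**Example 5.1.** Let $C=[1,3]\times[0,1]$ and $g(s,w)=w^2/(2s)$. On $C$, the Hessian of $g$ has eigenvalues $0$ and $(1+w^2/s^2)/s\le2$. Hence $T_1=P_C(I-\nabla g)$ is nonexpansive. Let $T_2(s,w)=(s,1)$ and $f\equiv(1,0)$. Then $S_1=S_2=[1,3]\times\{0\}$ and $q=(1,0)$.

Write $x(\lambda)=(a,c)$. By (2.3), $(a,c)=T_1(s,w)$, where

$$s=a-\lambda_2\lambda_3(a-1),\qquad w=c+\lambda_2(1-c).$$

The second coordinate gives $w/s=\lambda_2(1-c)$. It follows that

$$a=\min\Big\{3,\ 1+\frac{\lambda_2}{2\lambda_3}(1-c)^2\Big\},\qquad c=\lambda_2(1-c)(s-1)\le2\lambda_2.$$

Table 5.1: Limits of $x(\lambda)$ in Example 5.1.

| How the weights tend to zero | Limit |
|---|---|
| $\lambda_2$ first, then $\lambda_3$ | $(1,0)=q$ |
| $\lambda_2=\lambda_3^2$ | $(1,0)=q$ |
| $\lambda_2=\lambda_3$ | $(3/2,0)$ |
| $\lambda_3$ first, then $\lambda_2$ | $(3,0)$ |
| $\lambda_2/\lambda_3$ alternating between $1$ and $2$ | none |

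**Example 5.2.** In Theorem 4.1, take $C=[0,1]$, $A=B=0$, $\phi(x,y)=x(y-x)$, $r=1$ and $T_k\equiv1$. Then $GQ_r=I/2$, $EP(\phi)=\{0\}$ and $\Gamma=\emptyset$. The limits are

$$y^*=\frac{t\lambda_1}{1+t\lambda_1},\qquad x^*=\lambda_1+(1-\lambda_1)y^*.$$

As $t\to0$, $y^*$ tends to the equilibrium point, while $x^*\to\lambda_1$. So in the inconsistent case it is the auxiliary sequence $\{y_n\}$ that carries the lexicographic solution.

## 6. Conclusions

On a bounded closed convex set, a W-mapping remains meaningful without a common fixed point: its successive small-weight limits solve the generating problems in order of priority. The implicit step of (1.2) adds one level at the top of this order. For $m$ levels and an anchor in dimension $d$, the selected solution requires exactly $\min\{m,d\}$ nested limits of continuous approximations. When both $m$ and $d$ are at least two, a continuous method based on a single sequence must therefore restrict the data, for instance by an error bound or by semialgebraicity.
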